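\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\La{\Lambda}
\newcommand\cE{\mathcal{E}}
\newcommand\cL{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[The Error of the Fluid Limit in Limit Order Books]{The Error of the Fluid Limit for Discounted Liquidation in General Limit Order Books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the discounted liquidation problem of Bayraktar and Ludkovski, in which lots of size $\Delta$ are sold through limit orders whose fill intensity depends on the spread $s$. They proved that the value converges to a fluid limit as $\Delta\to0$. We study the error for nonincreasing intensities that are $o(1/s)$ at infinity, with no concavity assumption. On a finite horizon, suppose that the intensity is twice differentiable off a countable set. Then for almost every inventory below the saturation level, the error is asymptotic to a positive multiple of $\sqrt\Delta$, of $\Delta\log(1/\Delta)$ or of $\Delta$, and we identify the constant in each case. The first constant comes from an optimal stopping problem and arises in books with a tick size. Without any differentiability, an explicit integral gives the error up to a factor $\log(1/\Delta)$, for all but countably many inventories that the fluid seller clears exactly at the deadline. On an infinite horizon we find the exact asymptotics under a tail condition; for exponential books the order is $\Delta\log\log(1/\Delta)$.
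\end{abstract}

\maketitle

\section{Introduction}
A seller who unwinds a large position with limit orders trades price against speed, since a quote far from the bid pays more but is filled less often. Bayraktar and Ludkovski \cite{BL} model this choice as the control of the intensity of a point process. Their main theorem concerns the regime in which the lot size $\Delta$ shrinks and the order flow grows in proportion. It states that the value $V^\Delta$ converges locally uniformly to the value $v$ of a deterministic, or fluid, problem; see \cite[Theorem 3.1]{BL} for power-law books and \cite[Theorem 5.1]{BL} for general books on an infinite horizon. The proof uses viscosity solutions and gives no rate. Gu\'eant and Lehalle \cite{GL} obtained a related limit for a risk-averse seller and smooth intensities. The subject of this paper is the size of $v-V^\Delta$.

Most of what is known about this error comes from revenue management, where the same control problem describes dynamic pricing. In our scaling, Gallego and van Ryzin \cite{GvR} proved the bound $O(\sqrt\Delta)$, and Atar and Reiman \cite{AtR} analyzed the problem on that scale. For undiscounted discrete-time models with a smooth and strongly concave revenue rate, the order is $\Delta\log(1/\Delta)$. The upper bound is due to Jasin \cite{Jasin} and the lower bound to Wang and Wang \cite{WW}. Abdallah and Reed \cite{AbR} give refined approximations of the undiscounted value and policy in several regimes. For power laws the problem reduces to a scalar recursion \cite{MtV,BL}, and the logarithmic correction for such a recursion was found by Kong and Murthy \cite[Lemma B.5]{KM}. With finitely many prices and no discounting, the error is $O(\Delta)$ at nondegenerate inventories \cite{JK}.

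We keep the discounting of \cite{BL} and drop smoothness and concavity, which fail as soon as prices move in ticks. Discounting makes the shadow price of inventory rise along the fluid trajectory, so that it sweeps through a whole range of the book. When trading lasts until the deadline, the error is governed by the shape of the book near the point where this sweep ends. One consequence is that a book with ticks then has an error of order $\sqrt\Delta$ at all but countably many inventories, in contrast with the undiscounted case.

We now describe the model. By a \emph{book} we mean a function $\La:(0,\infty)\to[0,\infty)$ that is nonincreasing, left-continuous and not identically zero, and that satisfies $s\La(s)\to0$ as $s\to\infty$. The seller starts with $x=n\Delta$ shares, $n\in\mathbb N$, and chooses a predictable spread $s_u\in(0,\infty]$. Lots of size $\Delta$ are filled with intensity $\La(s_u)/\Delta$. The spread $\infty$ means that no order is posted; it produces no fills and no revenue, and it is compulsory once the inventory is exhausted. The discount rate is $r>0$ throughout. For $T\le\infty$ set
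\begin{align*}
V^\Delta(x,T)&=\sup_{(s_u)}\E\int_0^Te^{-ru}s_u\La(s_u)\,du,\\
v(x,T)&=\sup\Bigl\{\int_0^Te^{-ru}s_u\La(s_u)\,du:\ \int_0^T\La(s_u)\,du\le x\Bigr\},
\end{align*}
where the second supremum is over deterministic spreads. Limits as $\Delta\to0$ are taken with $x$ fixed and $x/\Delta\in\mathbb N$. Positive constants $c,C$ may change from line to line, but never depend on $\Delta$ or on the strategy.

Section \ref{sec:books} solves the fluid problem and sets up one tool for lower bounds and one for upper bounds. Section \ref{sec:limit} contains the main result, Theorem \ref{thm:main}, which applies to all but countably many inventories that the fluid seller clears exactly at a finite deadline. For every book it gives the error up to a factor $\log(1/\Delta)$, and under either of two local conditions it gives the exact asymptotics. Corollary \ref{cor:three} deduces the exact asymptotics at almost every inventory below saturation when $\La$ is twice differentiable off a countable set. Section \ref{sec:infinite} treats the infinite horizon, where the exact asymptotics need a tail condition, and the case in which the fluid seller finishes early. Section \ref{sec:discussion} gives examples and lists what is left open.

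\section{General Limit Order Books}\label{sec:books}
Let $\bar s=\sup\{s:\La(s)>0\}\in(0,\infty]$. For $y>0$ define
\[
H(y)=\sup_{s\in(0,\infty]}\La(s)(s-y),\qquad \ell(y)=-H'(y+).
\]
The function $H$ is finite and convex, is positive exactly on $(0,\bar s)$, and vanishes at infinity. Hence $\ell$ is nonincreasing, right-continuous and positive exactly on $(0,\bar s)$, and $H(y)=\int_y^\infty\ell$. Put $S(y)=y+H(y)/\ell(y)$ for $y<\bar s$ and $S(y)=\infty$ otherwise.

\begin{lemma}\label{lem:S}
The spread $S(y)$ attains the supremum defining $H(y)$, and $\La(S(y))=\ell(y)$. The finite values taken by $S$ on a bounded set are bounded.
\end{lemma}

\begin{proof}
Only $y<\bar s$ needs an argument. Maximizers exist there because $\La$ is upper semicontinuous and $s\La(s)\to0$. Let $s_k$ be a maximizer at $y_k\downarrow y$. Then $-\La(s_k)$ is a subgradient of $H$ at $y_k$, so $\La(s_k)\to\ell(y)$ and $s_k\to S(y)$. Semicontinuity gives $\La(S(y))\ge\ell(y)$, and the definition of $H$ forces equality. If $\bar s<\infty$, then $S(y)\le\bar s$. Otherwise $S(y)\La(S(y))\ge H(y_0)>0$ for $y\le y_0$, which bounds $S(y)$.
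\end{proof}

\subsection{The Fluid Solution}
Until Section \ref{sec:infinite} the horizon $T$ is finite and $t$ denotes the time \emph{remaining}, which runs from $T$ down to $0$. We multiply revenues by $e^{rT}$, so that a sale at $t$ has weight $e^{rt}$. For an interval $I\subset[0,T]$ and $z>0$ let
\[
J_I(z)=\int_Ie^{rt}H(ze^{-rt})\,dt,\qquad m_I(z)=-J_I'(z)=\int_I\ell(ze^{-rt})\,dt .
\]
We omit the subscript when $I=[0,T]$. Every path of spreads satisfies
\begin{equation}\label{eq:young}
\int_Ie^{rt}s_t\La(s_t)\,dt\le J_I(z)+z\int_I\La(s_t)\,dt .
\end{equation}
Equality holds for $s_t=S(ze^{-rt})$, and for this path $\int_I\La(s_t)\,dt=m_I(z)$.

Since $m(z)=r^{-1}\int_{ze^{-rT}}^z\ell(y)\,dy/y$, the function $m$ is locally Lipschitz, and so is each $m_I$. It is nonincreasing, with limits $T\ell(0+)\in(0,\infty]$ at zero and $0$ at infinity. We call $T\ell(0+)$ the \emph{saturation level}. For $0<x<T\ell(0+)$ there is thus a $q>0$ with $m(q)=x$, and \eqref{eq:young} gives
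\begin{equation}\label{eq:fluid}
e^{rT}v(x,T)=J(q)+qx=\inf_{z>0}\{J(z)+zx\}.
\end{equation}
Along the fluid solution the shadow price $qe^{-rt}$ rises from $p:=qe^{-rT}$ to the \emph{terminal shadow price} $q$. Trading continues up to the deadline if $q<\bar s$ and ends earlier if $q>\bar s$.

We call $x\in(0,T\ell(0+))$ \emph{regular} if $\ell$ is not constant on $(p,q)$. Otherwise $x/T$ is a value that $\ell$ takes on an interval, so only countably many $x$ fail to be regular. Because $m'(z)=(\ell(z)-\ell(ze^{-rT}))/(rz)$ almost everywhere, a regular $x$ satisfies
\begin{equation}\label{eq:regular}
|m(z)-m(q)|\ge c|z-q|\quad\text{for $z$ near $q$}.
\end{equation}
In particular $q$ is then unique and $v_x(x,T)=p$.

\begin{rem}\label{rem:crude}
The argument of \cite{GvR} already yields convergence for every book. For $x\ge T\ell(0+)$ the outer equality in \eqref{eq:fluid} persists, as one sees by using $S(ze^{-rt})$ with $z\downarrow0$. So $v$ is concave in $x$, and expectations in \eqref{eq:young} give $V^\Delta\le v$. Let $\varepsilon=(\Delta/x)^{1/3}$. By Chebyshev's inequality, a seller who follows a fluid strategy for the inventory $(1-\varepsilon)x$ runs out with probability at most $\varepsilon$. Therefore $0\le v-V^\Delta\le2\varepsilon v$. Since $v(x,T)\le v(x,\infty)\to0$ as $x\to0$, by \eqref{eq:vinf} below, the convergence is locally uniform. Above the saturation level the paths $S(ze^{-rt})$ run out with probability at most $e^{-c/\Delta}$, so the error there is exponentially small.
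\end{rem}

\subsection{Decomposition of the Loss}
Fix $x<T\ell(0+)$ and $q$ as above, and let
\[
G=e^{rT}\bigl(v(x,T)-V^\Delta(x,T)\bigr).
\]
For $h>-q$ define the nonnegative convex function
\[
D_I(h)=J_I(q+h)-J_I(q)+h\,m_I(q)=\int_0^h\bigl(m_I(q)-m_I(q+y)\bigr)\,dy .
\]
Split $[0,T]$ into blocks $I_0,\dots,I_{K+1}$, numbered in the order in which they occur, and abbreviate the subscript $I_j$ to $j$.

Given a strategy, let $M$ be the quantity sold so far minus the integral of $\La(s_t)$ so far. It is a square-integrable martingale with jumps $\Delta$ and predictable bracket $\Delta\int\La(s_t)\,dt$. Let $\xi_j$ be its increment over $I_j$, and set
\begin{gather*}
A_j=\int_{I_j}\La(s_t)\,dt,\qquad w_j=A_j-m_j(q),\qquad y_j=-\sum_{i\le j}(w_i+\xi_i),\\
\Gamma_j=J_j(q)+qA_j-\int_{I_j}e^{rt}s_t\La(s_t)\,dt .
\end{gather*}
Thus $y_j$ is the excess of the actual inventory over the fluid inventory after block $j$, and $y_{K+1}\ge0$ is the unsold stock. By \eqref{eq:fluid}, $G$ is the infimum over strategies of
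\[
\cL=\E\Bigl[\sum_j\Gamma_j+qy_{K+1}\Bigr].
\]
By \eqref{eq:young}, on every path,
\begin{equation}\label{eq:path}
\Gamma_j\ge-hw_j-D_j(h)\quad\text{for all }h>-q.
\end{equation}
In particular $\Gamma_j\ge0$.

\begin{lemma}\label{lem:lower}
Let $(h_j)$ be a bounded martingale for the filtration observed at the ends of the blocks, with $h_{-1}=0$ and $h_j>-q$. Then
\[
\cL\ge\sum_j\E\bigl[(h_j-h_{j-1})\xi_j-D_j(h_j)\bigr].
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:path} with $h=h_j$. Since $-w_j=y_j-y_{j-1}+\xi_j$, summation by parts gives
\[
-\sum_jh_jw_j=h_{K+1}y_{K+1}-\sum_j(h_j-h_{j-1})y_{j-1}+\sum_jh_j\xi_j .
\]
The middle sum has mean zero, $\E[h_{j-1}\xi_j]=0$, and $(q+h_{K+1})y_{K+1}\ge0$.
\end{proof}

For upper bounds let $\Psi_j(w)=\sup_{h>-q}\{-hw-D_j(h)\}$. This function is convex and nonnegative, and $\Psi_j(0)=0$. If $w=m_j(z)-m_j(q)$, the supremum is attained at $h=z-q$. In that case quoting $S(ze^{-rt})$ on $I_j$ produces $w_j=w$ and $\Gamma_j=\Psi_j(w)$, and
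\begin{equation}\label{eq:slope}
|\Psi_j'|\le|z-q|\quad\text{almost everywhere between $0$ and $w$}.
\end{equation}

Fix a compact interval $Z\subset(0,\infty)$ containing $q$. A \emph{plan} chooses some $z\in Z$ at the start of each block, as a function of the earlier numbers of fills, and quotes $S(ze^{-rt})$ during the block. We specify a plan through the resulting $w_j$. A plan ignores the stock constraint, so $y_{K+1}$ may be negative. Given the past, $\xi_j/\Delta$ is a centered Poisson variable with parameter $A_j/\Delta\le C|I_j|/\Delta$.

\begin{lemma}\label{lem:upper}
There is a constant $C$, depending on $Z$ but not on the blocks, such that every plan satisfies
\[
G\le\sum_j\E\Psi_j(w_j)+C\,\E|y_{K+1}| .
\]
\end{lemma}

\begin{proof}
With unlimited stock the plan earns $J(q)+qx-\E[\sum_j\Psi_j(w_j)+qy_{K+1}]$. A seller who follows it until the stock is exhausted misses sales of total size $y_{K+1}^-$. Their spreads are bounded, by Lemma \ref{lem:S}.
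\end{proof}

\section{Error of the Continuous Selling Limit}\label{sec:limit}
For $u,\sigma>0$ define
\begin{gather*}
F(u,\sigma)=(u\wedge\sigma)\bigl[\ell(qe^{-(u\vee\sigma)})-\ell(qe^{u})\bigr],\\
u_\Delta(\sigma)=\sup\bigl\{u\in(0,1]:F(u,\sigma)\le\sqrt{\Delta\sigma}\bigr\},\qquad
\cE(\Delta)=\int_0^1u_\Delta(\sigma)\sqrt{\Delta/\sigma}\,d\sigma .
\end{gather*}
Note that $F$ is nondecreasing in $u$. Informally, $u_\Delta(rt)$ is the relative change of the shadow price that moves the sales of the last $t$ units of time by one standard deviation.

\begin{thm}\label{thm:main}
Let $\La$ be any book, $r>0$ and $T<\infty$. Let $x$ be regular, with terminal shadow price $q<\bar s$, and put $\mu=\ell(q)$.
\begin{enumerate}
\item[(i)] For all small $\Delta$,
\[
c\,\cE(\Delta)\le v(x,T)-V^\Delta(x,T)\le C\,\cE(\Delta)\log(1/\Delta).
\]
\item[(ii)] Suppose that $\ell$ is differentiable at the point $q$, and let $\gamma=-\ell'(q)$. Then
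\[
\lim_{\Delta\to0}\frac{v(x,T)-V^\Delta(x,T)}{\Delta\log(1/\Delta)}=e^{-rT}\frac{\mu}{2\gamma},
\]
where the limit is $+\infty$ if $\gamma=0$.
\item[(iii)] Suppose that $\ell$ is constant near $q$. Let $(a,b)\ni q$ be the largest open interval on which it is constant, and let $t_*=r^{-1}\log(q/a)$. Then
\[
\lim_{\Delta\to0}\frac{v(x,T)-V^\Delta(x,T)}{\sqrt\Delta}=e^{-rT}\sqrt\mu\;\mathcal K\in(0,\infty),
\]
where $\mathcal K=\int_\R\bigl(\varphi(y)+(b-q)1_{\{y<0\}}\bigr)\,dy$ and
\begin{equation}\label{eq:stop}
\varphi(y)=\inf_{\tau\le t_*}\E\Bigl[q(1-e^{-r\tau})-(b-a)1_{\{\tau=t_*,\ y+B_{t_*}<0\}}\Bigr].
\end{equation}
The infimum is over stopping times of a standard Brownian motion $B$.
\end{enumerate}
\end{thm}

\begin{rem}
In (iii), regularity gives $a>p$, so that $0<t_*<T$, and $b$ is finite because $\mu>0$. The fluid seller keeps a single quote during the last $t_*$ units of time. A surplus disposed of $u$ units of time into this phase costs $q(1-e^{-ru})$ per share, and a shortage at the deadline costs $b-q$ per share. Problem \eqref{eq:stop} asks when to dispose of the marginal share.
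\end{rem}

\begin{rem}
Several ideas in the proof come from earlier work. The plan used for (ii) is a re-solving rule of the kind studied in \cite{AtR,Jasin}. Lemma \ref{lem:lower} is a weak duality bound in the spirit of \cite{BSS}. The passage from a one-sided control problem to optimal stopping in (iii) is the discrete form of the connection in \cite{KS}. Rates that depend on the mass near a threshold, and buffers of logarithmic width, appear for the regret in the multisecretary problem in \cite{BKK,Zhang}. The order in (ii) has a counterpart for vanishing viscosity with uniformly convex Hamiltonians \cite{CD}. What we add in (ii) is the exact constant, with discounting, under differentiability at one point. We know of no earlier version of (i) or (iii) for this model.
\end{rem}

Throughout the proof we write $f(\eta)=\ell(qe^\eta)$ and $L=\log(1/\Delta)$. Parts (i) and (ii) use geometric blocks. Given $\theta\in(0,1)$, $\delta\in(0,T)$ and $K$, these are
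\begin{equation}\label{eq:blocks}
t_j=\delta\theta^j,\quad I_0=[t_0,T],\quad I_j=[t_j,t_{j-1}]\ \ (1\le j\le K),\quad I_{K+1}=[0,t_K].
\end{equation}

\subsection{Arbitrary Books}
Let
\[
W(u,t)=m_{[0,t]}(qe^{-u})-m_{[0,t]}(qe^u).
\]

\begin{lemma}\label{lem:E}
For $R\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $F(u/2,rt/2)\le rW(u,t)\le F(2u,2rt)$ and $F(u/R,\sigma/R)\le F(u,\sigma)/R$.
\item[(b)] $\cE(R\Delta)\le R\,\cE(\Delta)$. Also $u_\Delta(\sigma)\ge c\sqrt{\Delta\sigma}$ for $\Delta,\sigma\le1$, so that $\cE(\Delta)\ge c\Delta$.
\item[(c)] If $\sigma_j=2^{-j}\sigma_0$ with $\sigma_0\in(0,1]$, then $\sum_{j\ge0}u_\Delta(\sigma_j)\sqrt{\Delta\sigma_j}$ lies between two positive multiples of $\cE(\Delta)$ that depend only on $\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\sigma=rt$ and let $\nu$ be the measure $-df$. Then
\[
rW(u,t)=\int_{-u}^u\bigl(f(\eta-\sigma)-f(\eta)\bigr)\,d\eta=\int\bigl|[-u,u]\cap[\eta,\eta+\sigma]\bigr|\,\nu(d\eta).
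\]
The last integrand is at most $2(u\wedge\sigma)$ and vanishes outside $(-u-\sigma,u)$. It is at least $(u\wedge\sigma)/2$ on $[-(u\vee\sigma)/2,u/2]$. This proves the bounds on $W$. The inequality for $F$ follows from the monotonicity of $\ell$.

(b) The number $\cE(\Delta)$ is the integral of $\sqrt{\Delta/\sigma}$ over
\[
\Omega_\Delta=\{(u,\sigma)\in(0,1]^2:F(u,\sigma)\le\sqrt{\Delta\sigma}\}.
\]
Let $(u,\sigma)\in\Omega_{R\Delta}$. If $\sigma\le u$, then $(u,\sigma/R)\in\Omega_\Delta$. If $u<\sigma$, then $(u/\sqrt R,\sigma)\in\Omega_\Delta$. Each map preserves its side of the diagonal, and each change of variables produces the factor $R$. The lower bound on $u_\Delta$ holds because $F(u,\sigma)\le f(-1)u$ on $(0,1]^2$.

(c) By the second part of (a), $u_\Delta(\sigma)/\sigma$ is nonincreasing. Hence $u_\Delta(\sigma_j)/2\le u_\Delta\le2u_\Delta(\sigma_{j+1})$ on $[\sigma_{j+1},\sigma_j]$, and $u_\Delta\le u_\Delta(\sigma_0)/\sigma_0$ on $[\sigma_0,1]$. Integration gives the claim.
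\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Lower bound.} Fix $\varepsilon>0$ with $\mu_0:=\ell(q+\varepsilon)>0$, and let $R\ge1$ be a large constant. Use \eqref{eq:blocks} with $\theta=1/2$ and $\delta=1/(4Rr)$, and let $K$ be the last index with $\mu_0t_K\ge\Delta$. For $1\le j\le K$ we have $|I_j|=t_j$, and $\varsigma_j:=\sqrt{\Delta\mu_0t_j}$ lies between $\Delta$ and $\mu_0t_j$.

Fix a strategy. Stop the increment of $M$ in block $j$ when its absolute value reaches $\varsigma_j$, when the integral of $\La(s_t)$ in the block reaches $\mu_0t_j/4$, or when the block ends, whichever comes first. Let $\chi_j$ be the stopped increment divided by $2\varsigma_j$. Then $|\chi_j|\le1$, and $\chi_j$ has conditional mean zero. By Chebyshev's inequality the first kind of stopping has probability at most $1/4$. The formula for the bracket of $M$ therefore gives
\[
\E[\chi_j\xi_j]\ge\frac{\varsigma_j}{8}\Bigl(\frac34-\PP(A_j<\mu_0t_j/4)\Bigr).
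\]
On the event $\{A_j<\mu_0t_j/4\}$, inequality \eqref{eq:path} with $h=\varepsilon$ shows that $\Gamma_j\ge\varepsilon(m_j(q+\varepsilon)-A_j)\ge\frac34\varepsilon\varsigma_j$. Hence
\begin{equation}\label{eq:gain}
\E[\chi_j\xi_j]\ge\frac3{32}\varsigma_j-\frac{\E\Gamma_j}{6\varepsilon}.
\end{equation}

Let $\sigma_j=2^{-j}=4Rrt_j$. Let $u_j$ be the integer power of $2$ in $[u_\Delta(\sigma_j)/2,u_\Delta(\sigma_j))$, and put $\bar h_j=qu_j/(4R)$. Let $\mathcal J\subset\{1,\dots,K\}$ consist of the indices at which a value of $u_j$ occurs for the first time. Define the martingale
\[
h_k=\frac12\sum_{j\in\mathcal J,\ j\le k}\bar h_j\chi_j .
\]
A sum of distinct powers of $2$ is at most twice its largest term. So either $h_k=0$, or $|h_k|\le\bar h_j\le q/4$ for some $j\in\mathcal J$ with $j\le k$. Moreover $q\pm\bar h_j$ lie between $qe^{-u_j/(2R)}$ and $qe^{u_j/(2R)}$. It follows that
\begin{align*}
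\sum_kD_k(h_k)&\le\sum_{j\in\mathcal J}\bigl(D_{[0,t_{j-1}]}(\bar h_j)+D_{[0,t_{j-1}]}(-\bar h_j)\bigr)\\
&\le\sum_{j\in\mathcal J}\bar h_j\,W\Bigl(\frac{u_j}{2R},t_{j-1}\Bigr)\le\frac2{\sqrt{Rr}}\sum_{j\in\mathcal J}\bar h_j\sqrt{\Delta t_j}.
\end{align*}
The last step uses Lemma \ref{lem:E}(a) and $F(u_j,\sigma_j)\le\sqrt{\Delta\sigma_j}$. Lemma \ref{lem:lower} and \eqref{eq:gain} now yield
\[
\Bigl(1+\frac q{48\varepsilon}\Bigr)\cL\ge\Bigl(\frac{3\sqrt{\mu_0}}{64}-\frac2{\sqrt{Rr}}\Bigr)\sum_{j\in\mathcal J}\bar h_j\sqrt{\Delta t_j}.
\]
Choose $R$ so that the first factor on the right is positive. Since $\sqrt{t_j}$ decreases geometrically, the first occurrence of a value of $u_j$ accounts for a fixed share of the sum over all its occurrences. Thus
\[
G\ge c\sum_{j=1}^Ku_\Delta(\sigma_j)\sqrt{\Delta\sigma_j}.
\]
The terms with $j>K$ sum to $O(\Delta)$, and the term $j=1$ is at least $c\Delta$. So the sum may be extended to infinity at the cost of a constant factor, and Lemma \ref{lem:E}(c) gives $G\ge c\,\cE(\Delta)$.

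\emph{Upper bound.} We reserve in advance, for the noise of each block, some capacity to adjust the sales of later blocks. Use \eqref{eq:blocks} with $\theta=1/2$ and $\delta=\min(T/2,1/r)$, and let $K$ be the last index with $t_K\ge\Delta L$. Take $Z=[qe^{-4},qe^4]$. For $0\le j\le K$ let $N_j=R_0\sqrt{\Delta Lt_j}$, and let $\bar\xi_j$ be $\xi_j$ truncated to $[-N_j,N_j]$. By Bernstein's inequality we can fix $R_0$ so that $\E|\xi_j-\bar\xi_j|\le\Delta^2$ under every plan.

Now put $\sigma_j=rt_j/2$ and $\Delta'=R\Delta L$, with $R$ so large that $\sqrt{\Delta'\sigma_j}\ge8rN_j$. Redefine $u_j=u_{\Delta'}(\sigma_j)$ and $\mathcal J=\{0\le j\le K:u_j<1\}$. For $j\in\mathcal J$, Lemma \ref{lem:E}(a) gives
\[
W(4u_j,t_j)\ge F(2u_j,\sigma_j)/r\ge8N_j .
\]
Equip $\{0,\dots,K+1\}\times\R$ with counting measure times Lebesgue measure. The set
\[
\mathcal Z_j=\bigl\{(k,w):\ k>j,\ \ m_k(qe^{4u_j})\le m_k(q)+w\le m_k(qe^{-4u_j})\bigr\}
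\]
has measure $W(4u_j,t_j)$, and $|\Psi_k'(w)|\le Cu_j$ on it by \eqref{eq:slope}. Since $\sum_{i\ge j}2N_i<7N_j$, we can choose disjoint sets $\mathcal A_j\subset\mathcal Z_j$ of measure $2N_j$ for $j\in\mathcal J$, starting from the largest $j$.

Call the integral of $\operatorname{sign}(w)$ over a set its \emph{balance}. The balances of the subsets of $\mathcal A_j$ fill an interval $[e_j-N_j,e_j+N_j]$, where $|e_j|\le N_j$. By \eqref{eq:regular} and \eqref{eq:slope}, for a suitable $C$ and small $\Delta$, the points $(k,w)$ that come from values of $z$ with $|z-q|\le CN_0$ have measure at least $11N_0$ on each side of $w=0$. So there is a deterministic set $\mathcal B$ of such points, disjoint from all the $\mathcal A_j$, with balance $-\sum_je_j$ and measure at most $4N_0$. On it $|\Psi_k'|\le CN_0$.

The plan is as follows. After each block $j\in\mathcal J$, select $\mathcal B_j\subset\mathcal A_j$ with balance $e_j-\bar\xi_j$. Let $w_k$ be the balance of the $k$-th section of $\mathcal B\cup\bigcup_j\mathcal B_j$. It is known at the start of block $k$, because $\mathcal B_j$ involves only blocks after $j$. It corresponds to some $z\in Z$, because the section lies in the interval $m_k(Z)-m_k(q)$, which contains $0$. By convexity, $\Psi_k(w_k)$ is at most the integral of $|\Psi_k'|$ over the section. Hence
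\[
\sum_k\Psi_k(w_k)\le C\sum_{j\in\mathcal J}u_jN_j+CN_0^2 .
\]
By construction $\sum_kw_k=-\sum_{j\in\mathcal J}\bar\xi_j$, so
\[
y_{K+1}=-\sum_{j\in\mathcal J}(\xi_j-\bar\xi_j)-\sum_{j\le K,\ j\notin\mathcal J}\xi_j-\xi_{K+1}.
\]
In the second sum $u_j=1$, so $\E|\xi_j|\le Cu_jN_j$. Also $\E|\xi_{K+1}|\le C\Delta\sqrt L$. Lemmas \ref{lem:upper} and \ref{lem:E} give
\[
G\le C\sum_{j\le K}u_jN_j+C\Delta L\le C\,\cE(\Delta')\le CL\,\cE(\Delta).\qedhere
\]
\end{proof}

\subsection{Curved Books}
In (ii) the function $\ell$ may be rough at every point other than $q$. The motion of the shadow price averages this roughness out over each block.

\begin{lemma}\label{lem:avg}
Suppose that $\ell'(q)=-\gamma$, and fix $\theta\in(0,1)$. With $I=[\theta t,t]$,
\[
\frac{D_I'(h)}{|I|\,h}\to\gamma\qquad\text{as }(h,t)\to(0,0),\ h\ne0,\ t>0 .
\]
\end{lemma}

\begin{proof}
Write $f(\eta)=\mu-\gamma q\eta+\epsilon(\eta)$, where $\epsilon(\eta)=o(|\eta|)$. With $q+h=qe^u$ and $\sigma=rt$,
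\[
\frac{D_I'(h)}{|I|}=\gamma qu+\frac1{(1-\theta)\sigma}\int_{\theta\sigma}^\sigma\bigl(\epsilon(-\eta)-\epsilon(u-\eta)\bigr)\,d\eta .
\]
The integral is the difference of the integrals of $\epsilon$ over two translates of one interval. Their symmetric difference has length at most $2(|u|\wedge\sigma)$, and on it $\epsilon=o(|u|\vee\sigma)$. So the integral is $o(|u|\sigma)$. Finally $qu/h\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $\theta\in(0,1)$ and use \eqref{eq:blocks}, with $K$ the last index such that $t_K\ge R\Delta$. For fixed $\delta$ and $R$ we have $K\sim L/\log(1/\theta)$.

\emph{Lower bound.} Let $\gamma'>\gamma$. By Lemma \ref{lem:avg} we can choose $\delta<q$ so that $D_j(h)\le\gamma'|I_j|h^2/2$ for $|h|\le\delta$ and $1\le j\le K$. Take $R\ge\max(\delta^{-2},2/(\gamma'\delta))$.

Given a strategy, define a martingale $h$, starting at $0$, as follows. In block $j\in\{1,\dots,K\}$ it moves by $dh=dM/(\gamma't_{j-1})$ until the integral of $\La(s_t)$ in the block reaches $\mu|I_j|$. At all other times it is constant, and it is frozen for good once $|h|\ge\delta/2$. Its jumps are at most $\delta/2$, so $|h|\le\delta$. Let $h_j$ be its value after block $j$. Let $A_j'\le\mu|I_j|$ be the integral of $\La(s_t)$ over the part of block $j$ in which $h$ moves. Then
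\[
\E[(h_j-h_{j-1})\xi_j]=\frac{\Delta\,\E A_j'}{\gamma't_{j-1}},\qquad
\E h_j^2\le\sum_{i=1}^j\frac{\Delta\mu|I_i|}{\gamma'^2t_{i-1}^2}\le\frac{\Delta\mu}{\gamma'^2t_{j-1}} .
\]
Consequently $\E D_j(h_j)\le\Delta\mu(1-\theta)/(2\gamma')$ for $j\le K$, and $h$ is frozen by the end of block $j$ with probability at most $C\Delta/t_{j-1}$. In the last block $D_{K+1}(h_{K+1})\le Ct_K\le C\Delta$.

If $h$ has not been frozen, then $A_j'=A_j\wedge\mu|I_j|\ge\mu|I_j|-w_j^-$, because $m_j(q)\ge\mu|I_j|$. Applying \eqref{eq:path} at the point $\sqrt{\Delta/t_{j-1}}\le R^{-1/2}\le\delta$ gives
\[
\frac{\Delta}{t_{j-1}}\,w_j^-\le\sqrt{\frac\Delta{t_{j-1}}}\Bigl(\Gamma_j+\frac{\gamma'\Delta}2\Bigr).
\]
The sums of $\Delta/t_{j-1}$ and of $\sqrt{\Delta/t_{j-1}}$ over $j\le K$ are bounded. So Lemma \ref{lem:lower} yields
\[
\Bigl(1+\frac1{\gamma'\sqrt R}\Bigr)\cL\ge K\Delta\,\frac{\mu(1-\theta)}{2\gamma'}-C\Delta .
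\]
Take the infimum over strategies and divide by $\Delta L$. Letting $\Delta\to0$, then $R\to\infty$, and finally $\theta\uparrow1$ and $\gamma'\downarrow\gamma$, we get $\liminf G/(\Delta L)\ge\mu/(2\gamma)$. This settles the case $\gamma=0$.

\emph{Upper bound.} Let $0<\gamma'<\gamma$ and $\mu'>\mu$, and take $R=1$. Choose $\delta<q$ so that $\ell((q-\delta)e^{-r\delta})\le\mu'$, and so that $|D_j'(h)|\ge\gamma'|I_j||h|$ for $|h|\le\delta$ and $1\le j\le K$. Take $Z=[q-\delta,q+\delta]$. In these blocks a plan can use any $|w_j|\le\gamma'\delta|I_j|$, and then
\[
\Psi_j(w_j)\le\frac{w_j^2}{2\gamma'|I_j|},\qquad A_j\le\mu'|I_j| .
\]
Let $\zeta_j=y_j/t_j$. Let $\iota$ be the first $j\in\{0,\dots,K\}$ with $|\zeta_j|>\gamma'\delta$, or $K$ if there is none. Use $w_j=|I_j|\zeta_{j-1}$ for $1\le j\le\iota$, and $w_j=0$ otherwise. Then $\zeta_j=\zeta_{j-1}-\xi_j/t_j$ for $1\le j\le\iota$. By orthogonality, and by Minkowski's inequality with $\E\xi_j^4\le C\Delta^2t_j^2$,
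\[
\E\zeta_{j\wedge\iota}^2\le C\Delta+\frac{\Delta\mu'}{\theta t_j},\qquad\E\zeta_{j\wedge\iota}^4\le\frac{C\Delta^2}{t_j^2}.
\]
The first bound gives
\[
\sum_j\E\Psi_j(w_j)\le K\Delta\,\frac{\mu'(1-\theta)}{2\gamma'\theta}+C\Delta .
\]
Next, $\E|y_{K+1}|\le\E[t_\iota|\zeta_\iota|+C\sqrt{\Delta t_\iota}]$. On $\{\iota=j\}$ with $j<K$ the integrand is at most $Ct_j\zeta_j^4$, so this event contributes at most $C\Delta^2/t_j$. These contributions sum to $O(\Delta)$. The event $\{\iota=K\}$ also contributes $O(\Delta)$, because $t_K<\Delta/\theta$. Apply Lemma \ref{lem:upper}, let $\Delta\to0$, and then let $(\theta,\gamma',\mu')\to(1,\gamma,\mu)$.
\end{proof}

\subsection{Flat Books}
Here the loss is spread over the whole final phase, and we use blocks of equal length.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Fix $K\ge1$. Let $I_0=[t_*,T]$, and cut $[0,t_*]$ into blocks $I_1,\dots,I_{K+1}$ of length $d=t_*/(K+1)$. Put
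\[
\pi_j=q(1-e^{-rjd}),\qquad\beta=b-q,\qquad\varsigma=\sqrt{\Delta\mu K/(K+1)} .
\]
Then $\pi_0=0$, $\pi_{K+1}=q-a$, and $\Delta m_j(q)=\varsigma^2t_*/K$ for $j\ge1$.

\emph{Step 1: a Gaussian recursion.} Let $g(y)=(q-a)y^++\beta y^-$, and define the monotone operators
\[
\mathsf P\phi(y)=\E\phi(y+B_{t_*/K}),\qquad\mathsf Q_j\phi(y)=\min_{w\ge0}\{\pi_jw+\phi(y-w)\}.
\]
For $i=0,1$ set
\[
g_K^i=\mathsf Q_i\,\mathsf P\,\mathsf Q_{i+1}\cdots\mathsf P\,\mathsf Q_{i+K}\,g .
\]
All functions arising here are convex, have slopes in $[-\beta,q-a]$, and have slope $-\beta$ at $-\infty$. For such functions $(\mathsf P\phi)'=\mathsf P\phi'$ and $(\mathsf Q_j\phi)'=\phi'\wedge\pi_j$. The minimum in $\mathsf Q_j$ is attained at $w=(y-y^*)^+$, for some $y^*\in(-\infty,\infty]$.

By backward induction, $(g_K^i)'(y)$ is the value of a stopping problem on the dates $kt_*/K$, $0\le k\le K$. Stopping at date $k$ costs $\pi_{i+k}$, except that the cost is $-\beta$ if $k=K$ and $y+B_{t_*}<0$. These costs are within $C/K$ of those in \eqref{eq:stop}. Rounding a stopping time up to the next date raises the cost in \eqref{eq:stop} by at most $C/K$. Hence $|(g_K^i)'-\varphi|\le C/K$.

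We also have $-\beta y\le g_K^i(y)\le\E g(y+B_{t_*})$. So $g_K^i(y)+\beta y\to0$ as $y\to-\infty$, uniformly in $K$. Therefore, as $K\to\infty$,
\[
g_K^i(y)\to g_\infty(y):=-\beta y+\int_{-\infty}^y(\varphi+\beta),\qquad i=0,1 .
\]
Both $(g_K^0)'(y)$ and $\varphi(y)$ lie between $-\beta\,\PP(y+B_{t_*}<0)$ and $0$. By dominated convergence,
\begin{equation}\label{eq:K}
\inf g_K^0=g_K^0(+\infty)\to g_\infty(+\infty)=\mathcal K<\infty .
\end{equation}

To see that $\mathcal K>0$, let $c_0=\beta\wedge q(1-e^{-rt_*/2})$, so that $g\ge c_0|y|$. For $j\ge(K+1)/2$ the operator $\mathsf Q_j$ fixes every $c_0$-Lipschitz function, and all the operators preserve constant lower bounds. Hence $\mathcal K\ge c_0\,\E|B_{t_*/2}|$.

\emph{Step 2: lower bound.} For $j\ge1$ the function $D_j$ vanishes on $[-\pi_{j-1},\beta]$, because for such $h$ the price $(q+h)e^{-rt}$ stays in $[a,b]$ on $I_j$. By \eqref{eq:path},
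\begin{equation}\label{eq:linear}
\Gamma_j\ge\pi_{j-1}w_j^++\beta w_j^- .
\end{equation}
The plan $w\equiv0$ shows that $G=O(\sqrt\Delta)$. So it suffices to consider strategies with $\cL\le C\sqrt\Delta$. For these, \eqref{eq:linear} gives $\E|w_j|=O(\sqrt\Delta)$ when $j\ge2$.

We use the time-change theorem for point processes \cite[Chapter II]{Bremaud}: a simple point process with a continuous, unbounded compensator becomes a unit Poisson process, relative to the time-changed filtration, when it is run on the clock of that compensator. Apply it from the start of block $j$, after appending an independent Poisson process at the deadline. We get $\xi_j=\Delta\tilde\Pi(A_j/\Delta)$, where $\tilde\Pi$ is a compensated unit Poisson process independent of the earlier blocks and $A_j/\Delta$ is a stopping time. For $j\ge2$ the variable $\xi_j'=\Delta\tilde\Pi(m_j(q)/\Delta)$ satisfies
\[
\E(\xi_j-\xi_j')^2=\Delta\,\E|w_j|=o(\Delta).
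\]
Moreover $\xi_j'/\varsigma$ converges to $B_{t_*/K}$ in the $L^1$ Wasserstein distance.

Let $\phi$ be any of the functions in Step 1. Since its slopes are at least $-\beta$, \eqref{eq:linear} gives, for $j\ge2$,
\[
\E\Bigl[\frac{\Gamma_j}\varsigma+\phi\Bigl(\frac{y_j}\varsigma\Bigr)\Bigr]\ge\E\,\mathsf Q_{j-1}\phi\Bigl(\frac{y_{j-1}-\xi_j}\varsigma\Bigr)\ge\E\,\mathsf P\mathsf Q_{j-1}\phi\Bigl(\frac{y_{j-1}}\varsigma\Bigr)-o(1),
\]
uniformly over the strategies considered. Start from $qy_{K+1}\ge g(y_{K+1})$, which holds because $y_{K+1}\ge0$, and iterate from $j=K+1$ down to $j=2$. This gives $\liminf G/\varsigma\ge\inf g_K^0$. By \eqref{eq:K}, $\liminf G/\sqrt{\mu\Delta}\ge\mathcal K$.

\emph{Step 3: upper bound.} Take $Z=[a,be^{rt_*}]$. By the maximality of $(a,b)$, we have $\ell>\mu$ to the left of $a$ and $\ell<\mu$ to the right of $b$. Hence $m_j(q-\pi_j)>m_j(q)$ for $j\ge1$, and $m_{K+1}(be^{rd})<m_{K+1}(q)$. By \eqref{eq:slope} there is a $\delta_K>0$ such that
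\begin{align*}
\Psi_j(w)&\le\pi_jw&&\text{for }0\le w\le\delta_K,\ j\ge1,\\
\Psi_{K+1}(w)&\le(1+C/K)\,g(w)&&\text{for }|w|\le\delta_K .
\end{align*}
Likewise $m_0(z)<m_0(q)$ for every $z>q$, so $\Psi_0(w)=o(|w|)$ as $w\uparrow0$.

Fix $y>0$ and build up a reserve by taking $w_0=-\varsigma y$. For $1\le j\le K$ let $w_j/\varsigma$ be the minimizer, at the point $y_{j-1}/\varsigma$, for the operator $\mathsf Q_j$ in the definition of $g_K^1$. Let $w_{K+1}=y_K$. Truncate $w_1,\dots,w_{K+1}$ to $[-\delta_K,\delta_K]$.

For fixed $K$ and $y$, the variables $y_j/\varsigma$, $w_j/\varsigma$ and $\xi_j/\varsigma$ are bounded in $L^2$. So the truncation is inactive with probability tending to one, and $A_j\to m_j(q)$ in probability. By the central limit theorem the $\xi_j/\varsigma$ converge jointly to independent centered Gaussian variables. Their variances are $t_*/K$ for $j\ge1$, and $\lambda_K=m_0(q)(K+1)/(\mu K)$ for $j=0$. Uniform integrability and Lemma \ref{lem:upper} give
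\[
\limsup_{\Delta\to0}\frac G\varsigma\le\Bigl(1+\frac CK\Bigr)\E\,g_K^1(y+B_{\lambda_K})+\frac C{\sqrt K},
\]
where the last term comes from $\xi_{K+1}$, and $C$ does not depend on $K$ or $y$. The functions $g_K^1$ are uniformly Lipschitz and converge to $g_\infty$, which decreases to $\mathcal K$. Letting $K\to\infty$ and then $y\to\infty$ gives $\limsup G/\sqrt{\mu\Delta}\le\mathcal K$.
\end{proof}

For a large class of books, the two local conditions cover almost every inventory with $q<\bar s$. The case $q>\bar s$ is handled by Proposition \ref{prop:early} below.

\begin{cor}\label{cor:three}
Let the book $\La$ be twice differentiable off a countable set, and let $r>0$ and $T<\infty$. For almost every $x\in(0,T\ell(0+))$ exactly one of the following cases occurs, and $v(x,T)-V^\Delta(x,T)$ is asymptotic to
\[
\begin{cases}
e^{-rT}\,\mathcal K\sqrt{\ell(q)\Delta}&\text{if $q<\bar s$ and $\ell$ is constant near $q$},\\[4pt]
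e^{-rT}\dfrac{\ell(q)}{2|\ell'(q)|}\,\Delta\log(1/\Delta)&\text{if $q<\bar s$ and $\ell'(q)<0$},\\[8pt]
\tfrac12\,p\log(\bar s/p)\,\Delta&\text{if $q>\bar s$}.
\end{cases}
\]
\end{cor}

\begin{proof}
The locally Lipschitz function $m$ maps null sets to null sets. So it is enough to show that almost every $q<\bar s$ falls under one of the first two cases. Since $\ell$ is monotone, we may assume that $\ell'(q)$ exists. Let $s=S(q)$.

Suppose that $\La$ is twice differentiable at $s$. The first-order condition gives $\La'(s)=-\ell(q)/(s-q)<0$. Trying the spread $s+\eta h$ in the definition of $H(q+h)$ gives
\[
H(q+h)\ge H(q)-\ell(q)h+\bigl(|\La'(s)|\eta-C\eta^2+o(1)\bigr)h^2\qquad(h\to0).
\]
A small $\eta>0$ shows that $\ell'(q)<0$.

Otherwise $s$ belongs to a fixed countable set. For each such $s$, the set of $y$ at which $s$ is a maximizer is an interval on which $H$ is affine. So $\ell$ is constant near $q$, unless $q$ is one of countably many endpoints.
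\end{proof}

\section{Infinite Horizon}\label{sec:infinite}
We now take $T=\infty$ and drop it from the notation. The function
\[
X(y)=\int_0^\infty\ell(ye^{ru})\,du=\frac1r\int_y^{\bar s}\ell(z)\,\frac{dz}z
\]
is a decreasing bijection from $(0,\bar s)$ onto $(0,\infty)$, with a locally Lipschitz inverse. Let $p=X^{-1}(x)$. As in \eqref{eq:fluid}, the spreads $S(pe^{ru})$ are optimal for the fluid problem. An integration by parts gives
\begin{equation}\label{eq:vinf}
v(x)=px+\int_0^\infty e^{-ru}H(pe^{ru})\,du=\frac{H(p)}r,\qquad v'(x)=p .
\end{equation}
The fluid spread at inventory $x$ is $s^{(0)}(x)=S(p)$.

For the discrete problem set $p_0=\bar s$ and $H(p_0)=0$. For $k\ge1$ let $p_k$ be the unique root in $(0,p_{k-1})$ of
\begin{equation}\label{eq:rec}
H(p_k)-H(p_{k-1})=r\Delta p_k .
\end{equation}
The numbers $V_k=\Delta(p_1+\dots+p_k)$ satisfy $\La(s)(s-p_k)\le H(p_k)=rV_k$, with equality at $s=S(p_k)$. By Dynkin's formula $V^\Delta(k\Delta)=V_k$, and $s^{(\Delta)}(k\Delta)=S(p_k)$ is an optimal spread. Note that $p_1$ solves $H(p_1)=r\Delta p_1$, and that $p_1\to\bar s$ as $\Delta\to0$.

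The tail of the book enters through the limiting relative markup
\[
\rho=\limsup_{y\uparrow\bar s}\frac{S(y)-y}y=\limsup_{y\uparrow\bar s}\frac{H(y)}{y\ell(y)} .
\]
It equals $1/(\alpha-1)$ for $\La(s)=\lambda s^{-\alpha}$ with $\alpha>1$. It vanishes for exponential books and whenever $\bar s<\infty$.

\begin{thm}\label{thm:inf}
Let $\La$ be any book, $r>0$, $T=\infty$ and $x>0$, and put $p=v'(x)$. There is a number $\vartheta=\vartheta(x,\Delta)$ with $0\le\vartheta\le1+\frac12\log(p_1/p)$ such that
\[
V^\Delta(x)=v(x-\vartheta\Delta),\qquad s^{(\Delta)}(x)=s^{(0)}(x-\vartheta\Delta).
\]
As $\Delta\to0$, the difference $\vartheta-\frac12\log(p_1/p)$ is $O(1)$ if $\rho<\infty$, and $o(1)$ if $\rho=0$. Consequently, if $\rho<\infty$,
\begin{equation}\label{eq:infasym}
v(x)-V^\Delta(x)\sim\frac\Delta2\,p\log\frac{p_1}p .
\end{equation}
\end{thm}

\begin{proof}
Let $n=x/\Delta$. By \eqref{eq:rec}, $\ell/(r\Delta p_k)$ is a probability density on $(p_k,p_{k-1})$. Let $d_k\in[0,1]$ be the mean of $1-p_k/y$ under it, and let $\vartheta=\sum_{k\le n}d_k$. Then
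\[
X(p_n)=\Delta\sum_{k\le n}(1-d_k)=x-\vartheta\Delta .
\]
Since $V^\Delta(x)=H(p_n)/r$, both identities follow from \eqref{eq:vinf}. We also get $p_n\ge p$.

Put $a_k=r\Delta/\ell(p_k)$, which is nonincreasing in $k$. For $k\ge2$ put $\eta_k=\log(p_{k-1}/p_k)$. By \eqref{eq:rec},
\begin{equation}\label{eq:ak}
a_k\le e^{\eta_k}-1\le a_{k-1}.
\end{equation}
Under the uniform density on $(p_k,p_{k-1})$ the mean of $1-p_k/y$ is $\psi(\eta_k)$, where
\[
\psi(\eta)=1-\frac{\eta}{e^\eta-1}\in\Bigl[\frac\eta2-\frac{\eta^2}{12},\frac\eta2\Bigr].
\]
Since $\ell$ is nonincreasing and $1-p_k/y$ is increasing, $d_k\le\psi(\eta_k)$. Bounding $\ell$ by its values at the endpoints gives $d_k\ge(a_k/a_{k-1})\psi(\eta_k)$. With \eqref{eq:ak} we obtain
\begin{equation}\label{eq:dk}
0\le\frac{\eta_k}2-d_k\le\frac{a_{k-1}^2}{12}+\frac{a_{k-1}-a_k}2,\qquad k\ge2 .
\end{equation}
The left inequality shows that $\vartheta\le1+\frac12\log(p_1/p_n)\le1+\frac12\log(p_1/p)$. Since $p_1\le H(p)/(r\Delta)$, we have $\vartheta=O(\log(1/\Delta))$. As $v'$ is locally Lipschitz, it follows that $p_n\to p$ and
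\begin{equation}\label{eq:taylor}
v(x)-V^\Delta(x)=p\,\vartheta\Delta+O\bigl(\Delta^2\log^2(1/\Delta)\bigr).
\end{equation}

Now let $\rho<\rho'<\infty$, and choose $y_0<\bar s$ so that $H(y)\le\rho'y\ell(y)$ on $[y_0,\bar s)$. For small $\Delta$ we have $p_1\ge y_0$, and hence $a_1\le\rho'$. Because $H(p_k)=rV_k\ge r\Delta kp_k$,
\begin{equation}\label{eq:aksmall}
a_k\le\max\{\rho'/k,\ r\Delta/\ell(y_0)\}.
\end{equation}
Thus $\sum_{k\le n}a_k^2\le2\rho'^2+O(\Delta)$. An integration by parts gives
\[
d_1=\frac1{H(p_1)}\int_{p_1}^{\bar s}\frac{p_1H(y)}{y^2}\,dy\le\rho' .
\]
Summing \eqref{eq:dk}, we find
\[
\limsup_{\Delta\to0}\Bigl|\vartheta-\frac12\log\frac{p_1}p\Bigr|\le\frac32\rho'+\frac16\rho'^2 ,
\]
which proves both claims about $\vartheta$. Finally \eqref{eq:infasym} follows from \eqref{eq:taylor}, because either $\bar s=\infty$ and $p_1\to\infty$, or $\bar s<\infty$ and $\rho=0$.
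\end{proof}

A deadline that the fluid seller does not reach has no effect on the leading term.

\begin{prop}\label{prop:early}
Let $\La$ be any book with $\bar s<\infty$, and let $r>0$ and $T<\infty$. Suppose that $x<T\ell(0+)$ has terminal shadow price $q>\bar s$. Then, with $p=qe^{-rT}$,
\[
v(x,T)-V^\Delta(x,T)\sim\frac\Delta2\,p\log\frac{\bar s}p .
\]
\end{prop}

\begin{proof}
Here $x=m(q)=X(p)$ and $v(x,T)=v(x,\infty)$. By Theorem \ref{thm:inf} it suffices to show that $V^\Delta(x,\infty)-V^\Delta(x,T)=o(\Delta)$.

Use the spreads $S(p_k)$ until the deadline. With $k$ lots left, the time to the next fill is exponential with mean $a_k/r$. So, with independent unit exponential variables $E_i$,
\[
0\le V^\Delta(x,\infty)-V^\Delta(x,T)\le\bar s\Delta\sum_{k=1}^n\PP\Bigl(\sum_{i=k}^na_iE_i>rT\Bigr).
\]
Since $\rho=0$, we have $a_1\to0$. Then \eqref{eq:ak} gives $\limsup\sum_{i\le n}a_i\le\log(\bar s/p)<rT$. Chernoff's bound with parameter $\varepsilon/a_k$, for a small fixed $\varepsilon$, shows that the $k$-th probability is at most $e^{-c/a_k}$. By \eqref{eq:aksmall} the sum of the probabilities is at most $\sum_{k\ge1}e^{-ck/\rho'}+o(1)$, where $c$ does not depend on $\rho'$. Now let $\rho'\downarrow0$.
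\end{proof}

\section{Examples and Discussion}\label{sec:discussion}
\subsection{Power-Law and Exponential Books}
Suppose that the book $\La$ is positive and $C^2$, that $\La'<0$, and that $\La\La''<2(\La')^2$, which is the curvature condition of \cite[Theorem 5.1]{BL}. Then $S$ is the inverse of $s\mapsto s+\La(s)/\La'(s)$, and $\ell'<0$ everywhere. So Theorem \ref{thm:main}(ii) applies to every $x<T\ell(0+)$. In terms of the last fluid spread $s=S(q)$, it reads
\[
v(x,T)-V^\Delta(x,T)\sim\frac{e^{-rT}}2\,\frac{\La(s)}{|\La'(s)|}\Bigl(2-\frac{\La(s)\La''(s)}{\La'(s)^2}\Bigr)\,\Delta\log\frac1\Delta .
\]

For $\La(s)=\lambda s^{-\alpha}$ with $\alpha>1$, the coefficient is $v_x(x,T)/(2\alpha)$ for every $x>0$. Theorem \ref{thm:inf} gives the same expression for $T=\infty$. This special case can also be read off from the scalar recursion, as in \cite{KM}.

For $\La(s)=\lambda e^{-\kappa s}$ and $x<\lambda T/e$, the coefficient is $e^{-rT}/(2\kappa)$. It vanishes as $T\to\infty$, and the order then changes. Indeed $\kappa p_1\sim\log(1/\Delta)$, so Theorem \ref{thm:inf} and \eqref{eq:taylor} give
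\[
v(x)-V^\Delta(x)=\frac\Delta2\,v'(x)\Bigl(\log\log\frac1\Delta-\log\bigl(\kappa v'(x)\bigr)\Bigr)+o(\Delta).
\]

\subsection{Books with a Tick Size}
If buy orders arrive only at multiples of a tick, then $\La$ is a step function and $S$ takes countably many values. By the last paragraph of the proof of Corollary \ref{cor:three}, Theorem \ref{thm:main}(iii) applies to all but countably many $x$ with $q<\bar s$. The error is then asymptotic to a positive multiple of $\sqrt\Delta$, however small the tick is.

\subsection{Intermediate Rates}
Every nonzero, nonnegative, nonincreasing and right-continuous $\ell$ that is integrable at infinity comes from a book. To see this, take $H(y)=\int_y^\infty\ell$ and $\La(s)=\inf_{0<y<s}H(y)/(s-y)$. Then $\La(s)(s-y)\le H(y)$, and the tangent to $H$ at $y$ shows that equality holds at $s=S(y)$.

Suppose that $|\ell(y)-\ell(q)|$ is of order $|y-q|^k$ near $q$, for some $k>1$. Then $F(u,\sigma)$ is of order $(u\wedge\sigma)(u\vee\sigma)^k$, and the main contribution to $\cE$ comes from $\sigma$ of order $\Delta^{1/(2k+1)}$. Theorem \ref{thm:main}(i) gives
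\[
v(x,T)-V^\Delta(x,T)=\Delta^{\frac{k+2}{2k+1}+o(1)} .
\]
So every exponent between $1/2$ and $1$ occurs for some book and some inventory.

\subsection{Open Questions}
When neither (iii) nor (ii) with $\gamma>0$ applies, Theorem \ref{thm:main} determines the error only up to a factor $\log(1/\Delta)$. We have not treated the countably many irregular inventories, or the boundary cases $q=\bar s$ and $x=T\ell(0+)$. On the infinite horizon we have only an upper bound when $\rho=\infty$. Finally, the correction to the optimal spread is obtained here only for $T=\infty$.

\begin{thebibliography}{99}

\bibitem{AbR} T.~Abdallah and J.~Reed, \emph{Regime-dependent approximations for the single-item dynamic pricing problem}, Oper. Res., 74 (2026), pp.~1388--1407.

\bibitem{AtR} R.~Atar and M.~I. Reiman, \emph{Asymptotically optimal dynamic pricing for network revenue management}, Stoch. Syst., 2 (2012), pp.~232--276.

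\bibitem{BL} E.~Bayraktar and M.~Ludkovski, \emph{Liquidation in limit order books with controlled intensity}, Math. Finance, 24 (2014), pp.~627--650. arXiv:1105.0247.

\bibitem{BKK} O.~Besbes, Y.~Kanoria, and A.~Kumar, \emph{Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances}, Oper. Res., 73 (2025), pp.~1273--1288.

\bibitem{Bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, New York, 1981.

\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun, \emph{Information relaxations and duality in stochastic dynamic programs}, Oper. Res., 58 (2010), pp.~785--801.

\bibitem{CD} L.-P. Chaintron and S.~Daudin, \emph{Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations}, arXiv:2506.13255, 2025.

\bibitem{GvR} G.~Gallego and G.~van Ryzin, \emph{Optimal dynamic pricing of inventories with stochastic demand over finite horizons}, Management Sci., 40 (1994), pp.~999--1020.

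\bibitem{GL} O.~Gu\'eant and C.-A. Lehalle, \emph{General intensity shapes in optimal liquidation}, Math. Finance, 25 (2015), pp.~457--495.

\bibitem{Jasin} S.~Jasin, \emph{Reoptimization and self-adjusting price control for network revenue management}, Oper. Res., 62 (2014), pp.~1168--1178.

\bibitem{JK} S.~Jasin and S.~Kumar, \emph{A re-solving heuristic with bounded revenue loss for network revenue management with customer choice}, Math. Oper. Res., 37 (2012), pp.~313--345.

\bibitem{KS} I.~Karatzas and S.~E. Shreve, \emph{Connections between optimal stopping and singular stochastic control I. Monotone follower problems}, SIAM J. Control Optim., 22 (1984), pp.~856--877.

\bibitem{KM} J.~Kong and K.~Murthy, \emph{Multiunit i.i.d. prophet inequalities via extreme value asymptotics}, arXiv:2602.18756, 2026.

\bibitem{MtV} R.~P. McAfee and V.~te~Velde, \emph{Dynamic pricing with constant demand elasticity}, Prod. Oper. Manag., 17 (2008), pp.~432--438.

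\bibitem{WW} Y.~Wang and H.~Wang, \emph{Constant regret re-solving heuristics for price-based revenue management}, Oper. Res., 70 (2022), pp.~3538--3557.

\bibitem{Zhang} J.~Zhang, \emph{Tight lower bounds for the multi-secretary problem via Bellman certificates}, arXiv:2607.02150, 2026.

\end{thebibliography}

\end{document}
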